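# A Sharp Law for Privacy Leakage in Gossip Averaging: Lessons from Low-Dimensional Training Trajectories

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gossip averaging is the communication step of decentralized learning. Each node hears only from its neighbors, yet in exact arithmetic one curious node can reconstruct the values of an entire network. Using the fact that gradient descent on a quadratic traces out a very low-dimensional trajectory, we show that a tiny amount of independent noise limits this leakage. If every update carries Gaussian noise of relative size $\delta$, an observer with $b$ neighbors learns at most $(2/\pi^2+o(1))\,b\ln^2(1/\delta)$ values' worth of information from lazy gossip, on every graph and after any number of rounds. The constant is sharp. Chebyshev acceleration destroys this protection, but a damped momentum schedule keeps the leakage polylogarithmic at the same speed, up to a logarithm. Consequently, private gossip averaging on a graph of maximum degree $d$ matches a trusted curator, at equal mean privacy loss, within a factor of $d$ times two logarithms. The best previous factor was $\tilde O(d/\sqrt\gamma)$, where $\gamma$ is the spectral gap.

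## I. Introduction

Decentralized learning replaces a server by a graph whose nodes repeatedly average their values with those of their neighbors. One motivation is privacy: a distant node's value should be mixed with many others before it reaches an observer. For poorly connected graphs the evidence is discouraging. The known guarantees are no better than if every message were public [2], and there are attacks that recover the values of distant nodes exactly [3].

In this paper, we show that these failures come from infinite precision and from the usual way of accelerating gossip. Poor connectivity costs only logarithmic factors. Our starting point is an explanation, due to Mao et al. [1], of why training trajectories are low-dimensional. We first review the ideas involved.

**Amplification by decentralization.** Cyffers and Bellet [4] proposed measuring privacy against the view of a single participant. Cyffers, Even, Bellet and Massoulié [2] refined this into pairwise network differential privacy. They analyzed Muffliato, in which each node adds noise once and then runs accelerated gossip. Their bound on the privacy loss, averaged over nodes, is proportional to the number of messages the observer receives. At equal mean privacy loss, the resulting error exceeds that of a trusted curator by a factor $\tilde O(d/\sqrt\gamma)$. On a ring of $n$ nodes this factor is about $n$, which is the entire gap between local and central privacy. To our knowledge, whether gossip with independent noise can avoid it has remained open.

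**Reconstruction attacks.** El Mrini, Cyffers and Bellet [3] treat each received message as a linear equation in the private values and solve the system. At the end of a path the system is triangular, so the observer recovers everything. No argument based on the exact rank of the system can therefore help.

**Accounting and masking.** Bellet et al. [5] give a general method for computing privacy guarantees from the matrix that describes a view. Koskela and Kulkarni [6] ask when plain gossip can match centralized learning. For streams with a new contribution in each round, they give a condition that can be checked for each pair of nodes. Neither work gives a graph-independent bound on the leakage of an averaging run. A separate line of work hides the data under large correlated masks that later cancel [7–9], and can reach curator-level accuracy with pairwise secrets [8, 9]. We do not claim to improve on those protocols. We ask what gossip itself provides when all noise is independent and each node sends the same message to all its neighbors.

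**Hyper-ribbons.** Mao et al. [1] study gradient descent on linear models. The data-dependent part of the covariance of a trajectory is a Gramian, which solves a Lyapunov equation with a low-rank right-hand side. Rational approximation then forces its eigenvalues to decay quickly [10, 11], so the trajectory lies in a thin "hyper-ribbon". Related decay is known to make symmetric networks hard to control [12].

Gossip is also gradient descent on a quadratic, namely the disagreement between neighbors. By symmetry, the coefficient vectors of an attacker's equations form a gradient descent trajectory too. The attacker collects many equations, but they all lie near a small subspace.

### A. Contributions of this manuscript

We measure the *total leakage* $\Lambda$: the sum, over honest nodes, of the privacy loss to the observer, in units of the loss under local privacy. Three quantities govern it.

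- The **number of neighbors** $b$ of the observer. It is the rank of the right-hand side of the Lyapunov equation.
- The **precision** $\ell=\ln(\sigma/\nu)$. Here $\sigma$ is the scale of the initial noise, and $\nu$ is the scale of a small noise floor added in each round.
- The **momentum** $\theta_t$. It decides whether the trajectory oscillates.

Theorem 1 shows that the worst case of $\Lambda$ for lazy gossip, over all graphs and all durations, is $(2/\pi^2+o(1))\,b\ell^2$. Counting equations gives only $\min\{n,\,b(T+1)\}$ after $T$ rounds. The Gramian bound of [1] depends on a condition number, so our main technical step is a version of it with no such dependence.

Theorems 2 and 3 determine the role of the spectral gap, up to logarithms.

| Protocol | Rounds | Error relative to a trusted curator |
|---|---|---|
| Muffliato, any graph [2] | $\tilde O(\gamma^{-1/2})$ | $\tilde O(d/\sqrt\gamma)$ |
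| Muffliato with any noise floor, on a path (Theorem 2) | $\tilde O(\gamma^{-1/2})$ | $\Omega(1/\sqrt\gamma)$ |
| Damped momentum, any graph (Theorem 3) | $\tilde O(\gamma^{-1/2})$ | $\tilde O(d)$ |

All proofs are in the Appendix. The letter $c$ denotes positive universal constants.

## II. Leakage of gossip averaging

### A. Network, data, and observer

Node $u\in\{1,\dots,n\}$ holds a value $x_u$. In round $t=0,\dots,T$ it sends the entry $w_t^u$ to its neighbors, where

$$
w_0=x+\sigma\xi_0,\qquad w_{t+1}=(1+\theta_t)Ww_t-\theta_t w_{t-1}+\nu\xi_{t+1}. \tag{1}
$$

Here $\theta_0=0$ and $\theta_t\in[0,1]$. *Plain gossip* is the case $\theta_t\equiv0$, a standard model of noisy consensus [13]. We work under four assumptions.

(i) **Network.** The matrix $W$ is symmetric and nonnegative, its rows sum to one, and its off-diagonal entries are supported on edges. It is *lazy* if $W\succeq0$. Its spectral gap is $\gamma=1-\|W-J\|$, where $J=\mathbf 1\mathbf 1^\top/n$.

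(ii) **Data.** Adjacent data sets differ at one node, by at most $\Delta$. We take the values to be scalars. For vectors, (1) is run in each coordinate and the privacy statements hold with Euclidean $\Delta$.

(iii) **Noise.** The entries of the $\xi_t$ are independent standard Gaussians, and $0<\nu\le\sigma$. We write $\delta=\nu/\sigma=e^{-\ell}$.

(iv) **Observer.** A nonempty coalition $\mathcal A$ follows the protocol and knows $W$. It sees its own data and noise, and the messages of its $b$ neighbors outside $\mathcal A$.

Let $\mathcal S$ be the set of honest nodes, and put $V=W_{\mathcal S\mathcal S}$. Let $B$ be the $|\mathcal S|\times b$ matrix whose columns indicate the observed neighbors. Let $y_t$ solve (1) on $\mathcal S$, with $V$ in place of $W$ and with the same data and noise.

The difference $w_t^{\mathcal S}-y_t$ is a known linear function of the coalition's earlier messages. Fix the coalition's own data and noise, which are independent of $y$. By induction on $t$, its view and

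$$
Y=(B^\top y_0,\dots,B^\top y_T)
$$

determine each other through a map that does not involve $x_{\mathcal S}$. If all outputs $w_T$ are also published, the last block of $Y$ is replaced by $y_T$.

### B. Principal components of the observer's view

Write $Y=Oy_0+\nu G\xi$, where $\xi$ stacks the honest nodes' noise from rounds $1$ to $T$. Define

$$
C=O^\top(OO^\top+\delta^2GG^\top)^{-1}O,\qquad \Lambda=\operatorname{tr}C,
$$

and let $F$ be the matrix $C$ at $\delta=1$.

We say that a sequence $g=(g_0,\dots,g_T)$ *imitates* a vector $e$ if two runs of the recursion for $y$ give the same $Y$. The first starts at $e$ and has no noise. The second starts at $g_0$ and has $g_t$ in place of $\nu\xi_t$.

**Lemma 1.**

(a) If $x_u$ changes by $\Delta$, the Rényi divergence of order $\alpha$ between the two views is $C_{uu}\,\alpha\Delta^2/(2\sigma^2)$.

(b) The least mean squared error for estimating $w_0^u$ from the view and $x$ is $\sigma^2(1-C_{uu})$.

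(c) $e^\top Ce=\min\{\|g_0\|^2+\delta^{-2}\sum_{t\ge1}\|g_t\|^2: g\text{ imitates }e\}$.

(d) $0\preceq F\preceq I$ and $C=F\,(\delta^2I+(1-\delta^2)F)^{-1}$.

By (a), the mean privacy loss of [2] is

$$
\bar\varepsilon=\frac{\alpha\Delta^2}{2\sigma^2}\cdot\frac{\Lambda}{n}. \tag{2}
$$

Local privacy corresponds to $\Lambda\approx n$, and a trusted curator to $\Lambda\approx1$. By (d), $\Lambda$ is a smoothed count of the eigenvalues of $F$ above $\delta^2$.

### C. The geometry of the view

In this subsection we consider plain gossip.

**The Gramian.** The rows of $O$ are those of $B^\top V^t$. When $\|V\|<1$, their Gramian $P=\sum_{t\ge0}V^tBB^\top V^t$ satisfies

$$
VPV-P+BB^\top=0.
$$

This is the equation of [1], with the observer's links in place of the regression targets. The input that produces the states $BB^\top V^te$ imitates $e$, so Lemma 1(c) gives $F\preceq4P$. The eigenvalues of $F$ therefore decay geometrically, but at a rate that deteriorates as $\|V\|\to1$.

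**Removing the dependence on the graph.** Slow modes make $P$ large, but they also accumulate the most noise. A mode with eigenvalue $\lambda$ lasts for about $1/(1-\lambda^2)$ rounds, and the input that imitates it can be spread over that time. We therefore need a rational function that is small only after multiplication by $\sqrt{1-\lambda^2}$.

Suitable zeros, on a logarithmic scale, are

$$
\tau_j=\pi\sqrt{2j},\qquad j\ge1.
$$

Clustered zeros of this kind come from the work of Newman [14] and Ganelius [15]. We prove the two estimates that we need.

**Lemma 2.** For every $k\ge1$,

$$
\text{(a)}\quad\prod_{j\le k}\Big|\tanh\frac{\tau-\tau_j}{2}\Big|\le e^3\,\tau_k\,e^{-\tau/2}\qquad\text{for all }\tau\le\tau_k-\ln\tau_k,
$$

$$
\text{(b)}\quad\prod_{j\le k,\;j\ne i}\Big|\tanh\frac{\tau_i-\tau_j}{2}\Big|\ge e^{-\tau_i/2-1/4}\qquad\text{for all }i\le k.
$$

Write $E(\ell)=(1+\ell)\ln(2+\ell)$ for the lower-order term below.

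**Lemma 3.** Let $V$ be any symmetric matrix with $0\preceq V\preceq I$. For every $T$ and every $h\ge0$, the number of eigenvalues of $F$ larger than $e^{-2h}$ is at most

$$
b\Big(\frac{2}{\pi^2}h^2+cE(h)\Big).
$$

If we assume only $\|V\|\le1$, twice this bound holds.

**The worst case.** Part (a) of Lemma 2 limits every attack. Part (b) produces an attack that meets the limit.

**Theorem 1.** Consider plain gossip.

(a) For every lazy $W$, every coalition with $b$ neighbors, and every $T$,

$$
\Lambda\le b\Big(\frac{2}{\pi^2}\ell^2+cE(\ell)\Big).
$$

Without laziness, twice this bound holds.

(b) For every $b$ and $\ell$ there are a lazy $W$ on a tree, a single observer of degree $b$, and a duration $T$ such that

$$
\Lambda\ge b\Big(\frac{2}{\pi^2}\ell^2-cE(\ell)\Big).
$$

Neither $n$, $\gamma$ nor $T$ appears in these bounds. For any $a>0$, all but $\Lambda/a$ honest nodes have privacy loss at most $a$ times the local one.

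The theorem also applies when no noise is added to the data. Take $x=0$ and regard $w_0$ itself as Gaussian private data. By Lemma 1(b), no attack can halve the variance of more than $2\Lambda$ of the values. Each link thus allows the reconstruction of a number of nodes that is at most quadratic in the number of bits of precision, and this rate is attained.

## III. Variants of the gossip protocol

Plain gossip needs about $1/\gamma$ rounds, while Muffliato needs about $1/\sqrt\gamma$. We next ask whether low leakage survives acceleration. Write $\bar x$ for the average of the data, and

$$
\mathrm{MSE}=\frac1n\,\mathbb E\|w_T-\bar x\mathbf 1\|^2.
$$

**Chebyshev momentum.** For $t\ge1$, Muffliato uses the constant momentum

$$
\theta_t=\theta=\frac{1-\chi}{1+\chi},\qquad \chi=\sqrt{\gamma-\gamma^2/4}. \tag{3}
$$

Values then travel through the graph as weakly damped waves, and a noise floor does not help.

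**Theorem 2.** Take a path with $n\ge10$ nodes and edge weights $1/2$, with the observer at one end. Use the momentum (3) for $T\ge n$ rounds. For every $\nu\in(0,\sigma]$,

$$
\mathrm{MSE}\ge c\,\frac{\alpha\Delta^2}{n\bar\varepsilon}.
$$

The weights are the standard ones used in [2], and the stopping time prescribed there exceeds $n$. A trusted curator using the Gaussian mechanism has error $\alpha\Delta^2/(2n^2\bar\varepsilon)$, and $n\asymp1/\sqrt\gamma$ on the path. The factor $1/\sqrt\gamma$ is therefore a real cost of that algorithm.

**Damped momentum.** Instead, let the momentum grow gradually:

$$
\theta_t=\frac{t}{t+2m+2}, \tag{4}
$$

where $m\ge1$ is an integer. Iterations of this Jacobi type are classical [16] and have been used to accelerate gossip [17]. We take $m$ to be logarithmically large. A mode then falls to size $2^{-m}$, below the noise floor, after only $O(m)$ oscillations. The visible part of the trajectory remains a hyper-ribbon.

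**Theorem 3.** Let $\gamma>0$ and $\eta\in(0,1]$. Let $m$ be the least positive integer such that

$$
4^m\ge\frac{64\,nT^4}{\eta^2},\qquad\text{where }T=\Big\lceil\frac{4(m+1)}{\sqrt\gamma}\Big\rceil,
$$

so that $m=O\big(\log\frac{n}{\gamma\eta}\big)$. Run (1) for $T$ rounds with the momentum (4) and $\nu=\eta\sigma T^{-3/2}$. Then, for every coalition with $b$ neighbors, and even if all outputs $w_T$ are published,

$$
\Lambda\le64\,b\,(m+1)\big(\lceil\log_4(1/\gamma)\rceil+1\big)+3. \tag{5}
$$

If $\|x-\bar x\mathbf 1\|^2\le nR^2$, then also

$$
\mathrm{MSE}\le\frac{\sigma^2}{n}+\eta^2(R^2+2\sigma^2). \tag{6}
$$

**Private mean estimation.** Let the graph have maximum degree $d$, and fix a target $\varepsilon$ for the mean privacy loss. Set

$$
\sigma_0^2=\frac{\alpha\Delta^2}{2n\varepsilon},\qquad \eta^2=\frac{\sigma_0^2}{n(R^2+2\sigma_0^2)},\qquad \sigma^2=\sigma_0^2\Lambda_*,
$$

where $\Lambda_*$ is the right side of (5) with $b=d$. By (2), the mean privacy loss to every node is at most $\varepsilon$. By (6) and $\sigma\ge\sigma_0$,

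$$
\mathrm{MSE}\le\frac{2\sigma^2}{n}=O\Big(\frac{\alpha\Delta^2}{n^2\varepsilon}\;d\,\log\frac2\gamma\,\log\frac{n}{\gamma\eta}\Big).
$$

This takes $O\big(\gamma^{-1/2}\log\frac n{\gamma\eta}\big)$ rounds. On a ring, the error bound improves from $\tilde O(1/n)$ in [2] to $\tilde O(1/n^2)$.

**Learning by repeated averaging.** Algorithms such as Muffliato-GD [2] alternate local gradient steps with averaging runs. If gradients are evaluated at models that the observer cannot see, the usual adaptive guarantees need not apply, as noted in [6].

Theorem 3 avoids this difficulty because it allows all outputs to be published. Given the earlier outputs, a change in the data of node $u$ changes only the input of $u$ to the next run. Adaptive composition [18] then shows that the losses in Lemma 1(a) add over runs. With clipped gradients, this requires neither convexity nor smoothness.

## IV. Discussion

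**Relation to sloppy models.** In [1], the rapid decay of a Gramian says that training explores few directions. Read from the observer's side, the same decay says that inferring a network's data from a few links is a sloppy inverse problem. The data may be identifiable in exact arithmetic, yet only $O(b\ell^2)$ combinations of them can be resolved. This reconciles the attacks of [3] with the intuition behind [2].

**Scope of the guarantees.** We bound a sum of pairwise losses, as in [2]. The observer's own neighbors have $C_{uu}=1$ and receive no amplification. The noise floor is Gaussian, and we make no claim about deterministic rounding. The proofs use a fixed symmetric matrix, so they do not cover directed or time-varying networks. The constant in Theorem 1 is attained on a tree with unequal edge weights, and particular graphs may leak less. We have not shown that the logarithms in Theorem 3 are necessary.

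## Appendix: Proofs

For $\beta\in(-1,1)$, put $r_\beta(z)=(z-\beta)/(1-\beta z)$. This function has modulus one on the unit circle, has modulus at most one inside it, and satisfies $r_\beta(z)\,r_\beta(1/z)=1$. If $\lambda=\frac{1-s}{1+s}$ and $\beta=\frac{1-s'}{1+s'}$ with $s,s'>0$, then

$$
|r_\beta(\lambda)|=\frac{|s-s'|}{s+s'}=\Big|\tanh\frac{\ln s-\ln s'}{2}\Big|. \tag{7}
$$

For a power series $f(z)=\sum_tf_tz^t$, write $\|f\|_2^2=\sum_t|f_t|^2$. By Parseval's identity, multiplication by $r_\beta$ preserves this norm. So does the substitution $z\mapsto z^2$.

**Proof of Lemma 1.** The matrix $[O,\ \delta G]$ is block lower triangular, and its diagonal blocks have full row rank. Hence $\Gamma=OO^\top+\delta^2GG^\top$ is invertible, and $Y\sim N(Ox_{\mathcal S},\sigma^2\Gamma)$.

Part (a) is the formula for the Rényi divergence between Gaussians with equal covariance. For (b), the conditional covariance of $y_0$ given $Y$ is $\sigma^2(I-O^\top\Gamma^{-1}O)$.

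For (c), the least squared norm of a solution $v$ of $[O,\ \delta G]\,v=Oe$ is $e^\top O^\top\Gamma^{-1}Oe$. Substitute $g_0=v_0$ and $g_t=\delta v_t$ for $t\ge1$.

For (d), the sequence $(e,0,\dots,0)$ imitates $e$, so $F\preceq I$. With $\Sigma=OO^\top+GG^\top$ we have $\Gamma=\delta^2\Sigma+(1-\delta^2)OO^\top$, and so

$$
\Gamma\Sigma^{-1}O=O\,(\delta^2I+(1-\delta^2)F).
$$

Multiply on the left by $O^\top\Gamma^{-1}$. ∎

**Proof of Lemma 2.** Let

$$
\psi(v)=-\ln|\tanh(v/2)|=2\sum_{j\text{ odd}}\frac{e^{-j|v|}}{j}.
$$

The series gives $\int_{\mathbb R}\psi=\pi^2/2$ and $\int_0^\infty v\psi(v)\,dv<\pi^2/4$. Also $\psi(v)\le\ln(1+2/|v|)$ for all $v\neq0$, and $\psi(v)\le3e^{-|v|}$ for $|v|\ge1$.

For $\tau\ge0$, put $\Psi(y)=\psi(\tau-\pi\sqrt{2y})$. This function increases up to $y_*=\tau^2/(2\pi^2)$ and decreases afterwards. Moreover,

$$
\int_0^\infty\Psi(y)\,dy=\frac1{\pi^2}\int_0^\infty v\,\psi(\tau-v)\,dv\in\Big[\frac\tau2,\ \frac\tau2+\frac14\Big]. \tag{8}
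$$

Indeed, the middle expression equals $\tau/2$ if the integral is extended to all of $\mathbb R$, and the part from $v<0$ lies in $[-1/4,0]$.

For (b), take $\tau=\tau_i$. Then $\Psi(j)\le\int_j^{j+1}\Psi$ for $j<i$, and $\Psi(j)\le\int_{j-1}^{j}\Psi$ for $j>i$. Sum over $j$ and use (8).

Part (a) is trivial for $\tau\le0$. Otherwise let $i=\lfloor y_*\rfloor\le k-1$. Monotonicity on each side of $y_*$ gives

$$
\sum_{j=1}^k\Psi(j)\ge\int_0^\infty\Psi-\int_i^{i+1}\Psi-\int_k^\infty\Psi.
$$

On $[i,i+1]$ we have $|\tau-\pi\sqrt{2y}|\ge\pi^2|y-y_*|/\tau_k$. Since $\tau_k>4$, it follows that $\Psi(y)\le\ln(\tau_k/|y-y_*|)$ there. The second integral is thus at most $\ln\tau_k+2$.

Since $\tau_k-\tau\ge\ln\tau_k>1$, the third integral is at most $3\pi^{-2}(\tau_k+1)e^{\tau-\tau_k}\le1$. The sum is therefore at least $\tau/2-\ln\tau_k-3$. ∎

**Proof of Lemma 3.** Put $\rho=e^{-h}/6$. We construct a small subspace such that every vector orthogonal to it can be imitated at low cost.

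*Step 1: a rational function that is small on the spectrum.* Let $k$ be the least positive integer with $2e^3\tau_k^{3/2}e^{-\tau_k/2}\le\rho$. Then $\tau_k\le2h+O(\ln(2+h))$, and so

$$
k=\frac{\tau_k^2}{2\pi^2}\le\frac{2}{\pi^2}h^2+O(E(h)).
$$

Let $s_j=\tau_ke^{\tau_j-\tau_k}$, $\beta_j=\frac{1-s_j}{1+s_j}$ and $r=\prod_{j\le k}r_{\beta_j}$.

For $\lambda\in[0,1)$, write $s=\frac{1-\lambda}{1+\lambda}=\tau_ke^{\tau-\tau_k}$. Since $s\le1$, we have $\tau\le\tau_k-\ln\tau_k$. Lemma 2(a), equation (7) and the inequality $1-\lambda^2\le4s$ give

$$
\sqrt{1-\lambda^2}\;|r(\lambda)|\le\rho. \tag{9}
$$

This also holds at $\lambda=1$, and hence on the spectrum of $V$. If $V$ has negative eigenvalues, include the factors $r_{-\beta_j}$ as well. This doubles $k$ and gives (9) on $[-1,1]$.

*Step 2: spreading the input over time.* Let $L=\lceil2\log_2(1/\rho)\rceil$, $a_j=1-2^{-j}$ and $\varphi_j(\zeta)=\frac{1-a_j}{1-a_j\zeta}$. Direct computation gives

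$$
\varphi_0=1,\qquad\|\varphi_j\|_2^2\le2^{-j},\qquad\varphi_j(\zeta)-\varphi_{j+1}(\zeta)=\varphi_{j+1}(\zeta)\,\frac{1-\zeta}{1-a_j\zeta}.
$$

Define

$$
H(\zeta,X)=\varphi_L(\zeta)-\sum_{j=0}^{L-1}\varphi_{j+1}(\zeta)\,r_{a_j}(\zeta)\,\frac{1-X}{1-a_jX}.
$$

At $X=1/\zeta$ the sum telescopes, and $H(\zeta,1/\zeta)=1$.

For $X\in[0,1]$, the last fraction is at most $\min\{1,2^j(1-X)\}$. Summing the two resulting geometric series gives

$$
\|H(\cdot,X)\|_2\le2^{-L/2}+\sum_{j\ge0}2^{-(j+1)/2}\min\{1,2^j(1-X)\}\le\rho+5\sqrt{1-X}. \tag{10}
$$

*Step 3: the subspace.* Let $N=k+2L$ and

$$
Q(\lambda)=\prod_{j\le k}(1-\beta_j\lambda)\prod_{j<L}(1-a_j\lambda^2).
$$

Let $U$ be the span of the columns of $V^iQ(V)^{-1}B$ for $0\le i<N$. Then $\dim U\le bN$.

Fix $z$ in the open unit disc. The expression $Q(\lambda)\,[1-r(z)r(\lambda)H(z^2,\lambda^2)]$ is a polynomial in $\lambda$ of degree at most $N$. Apart from finitely many $z$, it vanishes at $\lambda=1/z$, because $r(z)r(1/z)=1$ and $H(z^2,z^{-2})=1$. Hence

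$$
\Phi_z(\lambda)=\frac{1-r(z)\,r(\lambda)\,H(z^2,\lambda^2)}{1-z\lambda}
$$

is a polynomial of degree less than $N$ divided by $Q(\lambda)$. The columns of $\Phi_z(V)B$ therefore lie in the complex span of $U$. Since $V$ is symmetric, $B^\top\Phi_z(V)e=0$ for every $e\perp U$. By continuity this holds for all $|z|<1$.

*Step 4: imitation.* For $e\perp U$, define real vectors $g_t$ by

$$
\sum_{t\ge0}g_tz^t=r(z)\,r(V)\,H(z^2,V^2)\,e.
$$

Step 3 says that $B^\top(I-zV)^{-1}\big(e-\sum_tg_tz^t\big)=0$. Comparing coefficients gives

$$
B^\top V^te=B^\top\sum_{s\le t}V^{t-s}g_s\qquad\text{for every }t.
$$

So $(g_0,\dots,g_T)$ imitates $e$. Expand $e$ in eigenvectors of $V$, and use (9), (10) and $|r(\lambda)|\le1$. This gives

$$
\sum_t\|g_t\|^2\le(6\rho)^2\|e\|^2=e^{-2h}\|e\|^2.
$$

By Lemma 1(c), the quadratic form of $F$ is at most $e^{-2h}$ on unit vectors of $U^\perp$. By the min-max principle, at most $bN$ eigenvalues of $F$ exceed $e^{-2h}$. Finally, $L=O(1+h)$. ∎

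**Proof of Theorem 1.** (a) Let $\mu_i\in[0,1]$ be the eigenvalues of $F$. By Lemma 1(d),

$$
\Lambda\le\sum_i\min\{1,\mu_i/\delta^2\}=\int_0^1\#\{i:\mu_i>v\delta^2\}\,dv.
$$

The principal submatrix $V$ satisfies $\|V\|\le1$, and $V\succeq0$ if $W$ is lazy. Apply Lemma 3 with $h=\ell+\frac12\ln(1/v)$. The claim follows from

$$
\int_0^1h^2\,dv=\ell^2+\ell+\tfrac12,\qquad\int_0^1E(h)\,dv=O(E(\ell)).
$$

(b) We may assume that $\ell$ is large, since otherwise the bound is trivial for a large enough $c$. Let $k$ be the largest integer with $28k^3e^{\tau_k}\delta^2\le1$. Then $\tau_k=2\ell-O(\ln\ell)$, so $k\ge\frac2{\pi^2}\ell^2-O(E(\ell))$.

Set $s_j=e^{\tau_j-\tau_k}/(8k)$ and $\beta_j=\frac{1-s_j}{1+s_j}$. Join the observer to $b$ hubs by edges of weight $1/(4b)$. Join each hub to $k$ leaves of its own by edges of weights $1-\beta_1,\dots,1-\beta_k$. These weights sum to at most $1/4$. Put the remaining weight on the diagonal. Every diagonal entry is then at least $1/2$, so $W$ is lazy.

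Fix a hub $o$. The observer knows its own messages and those of $o$. Subtracting their contributions from $w^o_{t+1}$, it obtains

$$
Z_t=\sum_{j=1}^k(1-\beta_j)\Big(\beta_j^t\,w_0^j+\nu\sum_{s=1}^t\beta_j^{t-s}\xi_s^j\Big)+\nu\,\xi^o_{t+1},
$$

where $j$ runs over the leaves of $o$. To estimate leaf $i$, let $\tilde r=\prod_{j\ne i}r_{\beta_j}$ and

$$
f(z)=\sum_tf_tz^t=\frac{1+\beta_i}{1-\beta_iz}\cdot\frac{\tilde r(z)}{\tilde r(\beta_i)}.
$$

Then $(1-\beta_j)f(\beta_j)$ equals $1$ for $j=i$ and $0$ otherwise. By (7) and Lemma 2(b),

$$
\|f\|_2^2=\frac{1}{s_i\,\tilde r(\beta_i)^2}\le8\sqrt e\;k\,e^{\tau_k}.
$$

The sum $\sum_tf_tZ_t$ equals $w_0^i$ plus noise from $k+1$ independent sources. Each filter $((1-\beta_j)\beta_j^t)_{t\ge0}$ has $\ell_1$ norm one. By Young's convolution inequality, the noise variance is at most

$$
(k+1)\,\nu^2\|f\|_2^2\le27k^2e^{\tau_k}\nu^2<\sigma^2/k.
$$

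The $f_t$ decay geometrically, so the sum converges in mean square. For large $T$, its truncation also has mean squared error at most $\sigma^2/k$. Lemma 1(b) gives $C_{ii}\ge1-1/k$ for each of the $bk$ leaves. Hence $\Lambda\ge b(k-1)$. ∎

**A stability estimate for momentum.** Fix $\lambda\in[-1,1]$ and suppose that

$$
q_{t+1}=(1+\theta_t)\lambda q_t-\theta_tq_{t-1}.
$$

Define

$$
\mathcal E_t=(q_t-\lambda q_{t-1})^2+(1-\lambda^2)q_{t-1}^2=(\lambda q_t-q_{t-1})^2+(1-\lambda^2)q_t^2.
$$

Since $q_{t+1}-\lambda q_t=\theta_t(\lambda q_t-q_{t-1})$, we have $\mathcal E_{t+1}\le\mathcal E_t$.

Let $p_t(\lambda)$ be the solution with $p_0=1$ and $p_1=\lambda$. It describes the response to the initial state and has $\mathcal E_1=1-\lambda^2$. Let $q_{t,s}(\lambda)$ be the solution that equals $0$ at time $s-1$ and $1$ at time $s$. It describes the response to the noise of round $s$ and has $\mathcal E_s=1$. It follows that

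$$
|p_t(\lambda)|\le1,\qquad|q_{t,s}(\lambda)|\le t-s+1,\qquad(1-\lambda^2)\,q_{t,s}(\lambda)^2\le1. \tag{11}
$$

**Proof of Theorem 2.** The eigenvalues of $W$ are $\cos(\pi j/n)$ for $0\le j<n$. Hence $\chi\le\sqrt\gamma\le\pi/(\sqrt2\,n)$.

Let $N=n-1$. The matrix $V$ is tridiagonal with off-diagonal entries $1/2$, and $B=e_1$. Keep only the observations from rounds $0,\dots,N-1$. By Lemma 1(c), this can only decrease $\Lambda$.

The matrix $O$ now has rows $e_1^\top p_t(V)$ and is square and lower triangular. Its first diagonal entry is $1$. For $t\ge1$, the entry from round $t$ is

$$
\tfrac12\Big(\frac{1+\theta}{2}\Big)^{t-1}=\tfrac12(1+\chi)^{1-t}\ge\tfrac12e^{-\pi/\sqrt2}>\tfrac1{20}.
$$

By (11), its rows have norm at most one. Its squared singular values $\mu_i$ therefore satisfy $\prod_i\mu_i\ge400^{-N}$ and $\sum_i\mu_i\le N$. The product of any subset of them is at most $e^N$. Since $400e<1100$, at least $N/2$ of them are at least $1100^{-2}$.

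We next bound the noise. The entries of $V$ are nonnegative and $(I-V)\mathbf 1=e_1/2$, so

$$
e_1^\top(I-V^2)^{-1}e_1\le e_1^\top(I-V)^{-1}e_1=2.
$$

By (11), $\|q_{t,s}(V)e_1\|^2\le2$. Thus $\|G\|^2\le\|G\|_F^2\le2N^2$, and

$$
\Lambda\ge\sum_i\frac{\mu_i}{\mu_i+2N^2\delta^2}.
$$

The variance of the network average gives

$$
\mathrm{MSE}\ge\frac{\sigma^2}{n}+\frac{\nu^2}{n}\sum_{j=1}^{n}(1+\theta+\dots+\theta^{j-1})^2\ge\frac{\sigma^2}{n}+c\,\nu^2n^2,
$$

because $\theta^n\ge(1-\sqrt2\pi/n)^n\ge c$ for $n\ge10$.

If $\delta\le1/(1600n)$, then $\Lambda\ge N/4$ and $\mathrm{MSE}\ge\sigma^2/n$. Otherwise $\mathrm{MSE}\ge c\sigma^2$, and $\Lambda\ge1$ because the neighbor's initial value is observed. In both cases $\Lambda\cdot\mathrm{MSE}\ge c\sigma^2$. Equation (2) completes the proof. ∎

**Proof of Theorem 3.**

*Step 1: decay.* With the momentum (4), $p_t$ is the Gegenbauer polynomial with parameter $m+1$, normalized so that $p_t(1)=1$. Its Laplace-type integral representation [19, §18.10] is

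$$
p_t(\lambda)=\frac{\int_{-1}^1\big(\lambda+iv\sqrt{1-\lambda^2}\big)^t(1-v^2)^m\,dv}{\int_{-1}^1(1-v^2)^m\,dv}.
$$

The denominator is at least $2/(m+1)$, and $|\lambda+iv\sqrt{1-\lambda^2}|\le1$.

Integrate the numerator by parts $m$ times. The boundary terms vanish. By Rodrigues' formula, the $m$-th derivative of $(1-v^2)^m$ is $\pm2^mm!$ times a Legendre polynomial, which is bounded by one on $[-1,1]$. For $t\ge1$ and $|\lambda|<1$ we obtain

$$
|p_t(\lambda)|\le\frac{2^m(m+1)!}{\big(t\sqrt{1-\lambda^2}\big)^m}\le\Big(\frac{2(m+1)}{t\sqrt{1-\lambda^2}}\Big)^m.
$$

In particular,

$$
|p_t(\lambda)|\le2^{-m}\qquad\text{whenever }t\sqrt{1-|\lambda|}\ge4(m+1). \tag{12}
$$

*Step 2: the hyper-ribbon.* Let $K=\lceil\log_4(1/\gamma)\rceil$ and $M=16(m+1)$. Divide $[0,1]$ into the cells $4^{-j-1}<1-\lambda\le4^{-j}$ for $0\le j<K$, and the last cell $1-\lambda\le4^{-K}$. Divide $[-1,0)$ by reflection. Let $\mathcal F$ be the space of functions that are polynomials of degree less than $M$ on each cell. Then $\dim\mathcal F\le2M(K+1)$.

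We claim that every $p_t$ with $t\le T$ is uniformly within $2^{-m}$ of $\mathcal F$ on $[-1,1]$. By parity it suffices to consider $[0,1]$.

On a cell $j<K$ with $t\ge8(m+1)2^j$, the zero function works, by (12). On every other cell we have $t\sqrt{1-\lambda}\le M/2$. For the last cell this follows from $T\sqrt\gamma\le4(m+1)+1$.

On these cells we use the Taylor polynomial of $p_t$ at $1$, of degree $M-1$. V. A. Markov's inequality [20] implies that a polynomial of degree $t$ bounded by one on $[-1,1]$ has $M$-th derivative at most $t^{2M}/(2M-1)!!$ in absolute value there. With (11), the remainder is at most

$$
\frac{\big(2t^2(1-\lambda)\big)^M}{(2M)!}\le\Big(\frac{e^2}{8}\Big)^M\le2^{-m}.
$$

Here we used $(2M)!\ge(2M/e)^{2M}$ and $(e^2/8)^{16}<1/2$. This proves the claim.

*Step 3: leakage.* Let $\Pi$ be the orthogonal projector onto the span of a top eigenvector of $V$ and the columns of $f(V)B$ for $f\in\mathcal F$. Its rank is at most $2bM(K+1)+1$. By Step 2,

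$$
\|B^\top p_t(V)(I-\Pi)\|_F^2\le b\,4^{-m}\qquad(t\le T).
$$

By Cauchy interlacing, all remaining eigenvalues of $V$ have absolute value at most $1-\gamma$. So (12) gives

$$
\|p_T(V)(I-\Pi)\|_F^2\le n\,4^{-m}.
$$

For an honest node $u$, define

$$
v_t=BB^\top p_t(V)(I-\Pi)e_u\quad(t<T),\qquad v_T=p_T(V)(I-\Pi)e_u.
$$

The input that produces these states is

$$
g_0=v_0,\qquad g_{t+1}=v_{t+1}-(1+\theta_t)Vv_t+\theta_tv_{t-1}.
$$

It satisfies $\sum_t\|g_t\|^2\le16\sum_t\|v_t\|^2$. After $\Pi e_u$ is added to $g_0$, it imitates $e_u$, including the published final state. Lemma 1(c) gives

$$
C_{uu}\le2\|\Pi e_u\|^2+32\,\delta^{-2}\sum_t\|v_t\|^2.
$$

Sum over $u$ and substitute $\delta^{-2}=T^3/\eta^2$:

$$
\Lambda\le2\operatorname{rank}\Pi+\frac{32\,T^3(bT+n)}{\eta^2\,4^m}\le4bM(K+1)+3.
$$

This is (5).

*Step 4: accuracy.* We have

$$
w_T-\bar x\mathbf 1=\sigma J\xi_0+(p_T(W)-J)\,w_0+\nu\sum_{s=1}^Tq_{T,s}(W)\,\xi_s.
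$$

The first two terms are orthogonal. The third is centered and independent of them.

By (12), $\|p_T(W)-J\|\le2^{-m}\le\eta$, and this matrix annihilates $\mathbf 1$. After division by $n$, the three terms therefore have mean squares $\sigma^2/n$, at most $\eta^2(R^2+\sigma^2)$, and, by (11), at most $\nu^2T^3=\eta^2\sigma^2$. This is (6). ∎
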